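# Exact worst-case gaps of three cutting-plane relaxations for the disjunctively constrained knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Disjunctively Constrained Knapsack Problem combines a knapsack problem with an independent set problem. We ask how much is lost by convexifying the two separately, and which mixed inequalities reduce the loss. Over all instances, the intersection of the knapsack and independent set polytopes has worst-case gap exactly $\gamma=2+\frac13+\frac1{12}+\frac1{156}+\cdots=2.4231\ldots$. Adding all hypercycle, clique-cover and clique-cover partition inequalities leaves this value unchanged. After $t$ Chvátal–Gomory rounds, the worst-case gap is at least $7/3$, and it tends to $7/3$ as $t$ grows. We then give an explicit family of mixed inequalities whose worst-case gap is exactly 2. It can be separated in polynomial time for perfect conflict graphs. Even for bipartite graphs, getting below $2-\varepsilon$ from this relaxation takes linearly many Chvátal–Gomory or Lasserre rounds.

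**Keywords** Knapsack problem · Conflict graph · Hypercycle inequalities · Integrality gap · Lifting · Separation

## 1 Introduction

An instance of the *Disjunctively Constrained Knapsack Problem* (DCKP) has a set $V$ of $n$ items, nonnegative weights $w_i$ and profits $p_i$, a capacity, and a conflict graph $G=(V,E)$. One seeks a most profitable independent set that fits in the knapsack. The problem goes back to Yamada et al. (2002).

Ben Salem et al. (2018) began the study of its polytope. Their clique, odd-cycle and cover inequalities are inherited from the two underlying problems. Their hypercycle, clique-cover and clique-cover partition inequalities mix the two structures. Further mixed cuts were proposed by Luiz et al. (2021). However, the Branch-and-Cut algorithm of Ben Salem et al. uses only inherited inequalities, and they report that violated hypercycle inequalities were seldom found. This suggests a question. How good is the bound given by *all* inherited inequalities, and what kind of mixing improves it?

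The closest worst-case results concern algorithms. Given an exact independent set algorithm, the Lagrangian method of Kulik et al. (2015) has ratio $3+\varepsilon$, or $2+\varepsilon$ after guessing the most profitable items. Doron-Arad and Shachnai (2023) give ratio 2 for perfect graphs. They also exclude ratio $2-\varepsilon$ for bipartite graphs under the Small Set Expansion Hypothesis. Kalra et al. (2015) show that the clique formulation can have gap close to 2. For bin packing with conflicts, Epstein and Levin (2008) prove that colouring a perfect graph and packing each colour class by First Fit Decreasing has ratio $2.691\ldots$.

We know of no worst-case analysis of the inequalities above. Put $s_1=3$, $s_{j+1}=s_j(s_j+1)$ and
$$\gamma=2+\sum_{j\ge1}\frac1{s_j}=2.4231\ldots$$
The number $\gamma-1$ is familiar from bin packing (Baker and Coffman 1981). We obtain the following values, where the worst case is taken over all instances.

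| Relaxation | Worst-case gap |
|---|---|
| All knapsack and independent set inequalities, with or without the three mixed families of Ben Salem et al. | $\gamma$ |
| All knapsack and independent set inequalities, after $t$ Chvátal–Gomory rounds | tends to $7/3$ |
| The capacity constraint and the inequalities of Sect. 3.3 | $2$ |

The last relaxation uses only the original variables and does not depend on the profits.

Section 2 proves the upper bound $\gamma$. Section 3 analyses the mixed inequalities, old and new. Section 4 treats the separation of the new family and shows that the value 2 resists further strengthening. Section 5 lists open questions.

## 2 Formulation and polyhedral analysis

We scale the capacity to 1 and take rational weights in $[0,1]$. As in Ben Salem et al. (2018), $E=E_d\cup E_c$, where $E_d$ contains the prescribed conflicts and $E_c$ the pairs with $w_i+w_j>1$. We write $a(S)=\sum_{i\in S}a_i$. A *solution* is an independent set $S$ with $w(S)\le1$.

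Let $P$, $\mathrm{STAB}(G)$ and $\mathrm{KP}$ be the convex hulls of the solutions, of the independent sets, and of the sets of weight at most 1. The inherited inequalities define
$$R=\mathrm{STAB}(G)\cap \mathrm{KP}.$$
A profit vector $p\ge0$ is *normalized* if $\max_P px=1$. The *gap* of a relaxation $Q\supseteq P$ is the supremum of $px$ over $x\in Q$ and normalized $p$.

An item has *type* $k$ if $\frac1{k+1}<w_i\le\frac1k$. Put $f_i=w_i+b_i$, where
$$b_i=\frac29\ \text{ for type }1,\qquad b_i=\frac1{k(k+1)}\ \text{ for type }k\ge2,\qquad b_i=0\ \text{ if }w_i=0 .$$
Note that $b_i\le w_i/2$ always, and $b_i\le w_i/k$ for type $k$. For $k\ge2$, this weighting and its use with First Fit Decreasing come from Epstein and Levin (2008). The edges $E_c$ allow the modified value for type 1.

**Lemma 1** *If $p$ is normalized, then $px\le1+fx$ for all $x\in\mathrm{STAB}(G)$.*

*Proof* We show that $p(S)\le1+f(S)$ for each independent set $S$. We may delete the items with $p_i\le f_i$. Then $S$ has at most $k-1$ items of each type $k\ge2$, since $k$ of them would form a solution of profit greater than 1. It has at most one item of type 1.

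Process $S$ by nonincreasing weight, putting each item in the first unit bin where it fits. Suppose $m$ bins are used. Each is a solution, so $p(S)\le m$, and it suffices to show $f(S)\ge m-1$. This is clear for $m\le2$, so let $m\ge3$.

By the counts above, each type opens at most one bin. Hence the item opening the last bin has type $k\ge3$. Let $\sigma$ be its weight, and let $S'$ consist of this item and the earlier ones. Then
$$w(S')\ge(m-1)(1-\sigma)+\sigma\ge(m-1)\frac{k-1}k+\frac1k .$$
Setting $d_i=\frac{w_i}{k-1}-b_i$, we get
$$f(S')=\frac k{k-1}w(S')-d(S')\ge m-1+\frac1{k-1}-d(S').$$
We bound $d(S')$ type by type.

- Items of types $2,\dots,k-2$ have $d_i\le0$.
- Type $k-1$ contributes at most $\frac{k-2}{k(k-1)^2}\le\frac1{k(k-1)}$.
- Type $k$ contributes at most $\frac{2(k-1)}{k(k^2-1)}=\frac2{k(k+1)}$.
- An item of type 1 has weight at most $1-\sigma<\frac k{k+1}$, because $E_c\subseteq E$. It contributes at most $\frac k{k^2-1}-\frac29\le\frac{k-1}{k(k+1)}$, since $\frac{2k-1}{k(k^2-1)}\le\frac5{24}<\frac29$.

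These bounds sum to $\frac1{k-1}$. □

**Lemma 2** *Every $x\in\mathrm{KP}$ satisfies $fx\le\gamma-1$.*

*Proof* It suffices to show $b(T)\le\gamma-2$ whenever $w(T)\le1$. For an integer $m\ge2$, let $g(m)$ be the largest value of $b(U)$ over sets with $w(U)<1/m$. All types in such a set are at least $m$, so $g(m)\le1/m^2$.

Put $m'=m(m+1)$. If $U$ has no item of type $m$, then $b(U)\le1/m'$. Otherwise, removing one such item leaves weight less than $1/m'$. Thus $g(m)\le1/m'+g(m')$, which gives
$$g(2)\le\frac7{36},\qquad g(3)\le\sum_{j\ge2}\frac1{s_j}.$$

If $T$ has an item of type 1, then $b(T)\le\frac29+g(2)\le\frac5{12}<\gamma-2$. If it has two items of type 2, then $b(T)\le\frac13+g(3)\le\gamma-2$. In the remaining cases, $b(T)\le\max\{\frac16+\frac23\cdot\frac13,\ \frac13\}<\frac5{12}$. □

The two lemmas give our first result.

**Theorem 1** *For every instance, the gap of $R$ is at most $\gamma$.*

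## 3 Valid inequalities

The Chvátal–Gomory closure $Q^{(1)}$ of a rational polytope $Q$ is defined by the cuts $ax\le\lfloor\max_Q ax\rfloor$ with $a$ integral. Its iterates are denoted by $Q^{(t)}$. They are rational polytopes, and every face $\Phi$ of $Q$ satisfies
$$\Phi^{(t)}=\Phi\cap Q^{(t)}\tag{1}$$
(Schrijver 1986, Chap. 23). If $Q$ is down-closed in $\mathbb R_+^V$, then nonnegativity and the cuts with $a\ge0$ suffice, and $Q^{(1)}$ is again down-closed.

### 3.1 Hypercycle and rank inequalities

Hypercycle, clique-cover and clique-cover partition inequalities are derived by one rounding from inequalities valid for $R$. They therefore hold on $R^{(1)}$. We also allow all *rank inequalities* $x(W)\le r(W)$, where $r(W)$ is the largest size of a solution contained in $W$.

The following construction will be used twice. Fix pairs of integers $(k_j,n_j)$, $j=1,\dots,l$, with $k_j\ge2$, $n_j\ge1$ and
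$$\sum_j\frac{n_j}{k_j+1}<1.\tag{2}$$
Put $\nu=\sum_j n_j$. Let $F$ be a triangle-free graph with fractional chromatic number $\chi$, which can be arbitrarily large (Erdős 1959). Take independent sets $A_1,\dots,A_l$ of $N$ items each, with $N$ large. Form $G$ by adding all edges between distinct parts among $F,A_1,\dots,A_l$.

The items of $F$ have weight 0. By linear programming duality, we can give them profits of total $\chi$ so that every independent set has profit at most 1. The items of $A_j$ have profit $1/k_j$ and weight $\frac1{k_j+1}+\eta$. Here $\eta>0$ is small enough that $k_j$ items of $A_j$ fit together, and so does any set with $n_j$ items from each $A_j$. Then $E_c=\emptyset$ and $p$ is normalized.

Let $\bar x$ equal $1/\chi$ on $F$ and $n_j/N$ on $A_j$. Its restriction to $F$ lies in $\mathrm{STAB}(F)$, and
$$\bar x\in\mathrm{KP},\qquad\frac{\bar x}{1+\nu/N}\in\mathrm{STAB}(G),\qquad p\bar x=1+\sum_j\frac{n_j}{k_j}.\tag{3}$$
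If $Z\subseteq V(F)$ and $r(Z)<M$, then $F[Z]$ has maximum degree less than $M$, as it is triangle-free. Hence $|Z|\le M^2$ and
$$\bar x(Z)\le M^2/\chi.\tag{4}$$

The same instances defeat the hierarchy of Sherali and Adams (1990). Consider linear functionals $L$ on polynomials modulo $x_i^2=x_i$, with $L(1)=1$. Level $t$ over $R$ consists of the points $(L(x_i))_{i\in V}$ for which $L$ is nonnegative on
$$(\beta-ax)\prod_{i\in I}x_i\prod_{j\in J}(1-x_j)\tag{5}$$
whenever $ax\le\beta$ is valid for $R$, and $I,J$ are disjoint with $|I|+|J|\le t$.

**Theorem 2** *For every $\varepsilon>0$ and every $t$, there are an instance with normalized profits and a point $y$ with $py\ge\gamma-\varepsilon$ such that*

1. *$y\in R^{(1)}$,*
2. *$y$ satisfies all rank inequalities,*
3. *$y$ lies in level $t$ of the Sherali–Adams hierarchy over $R$.*

*Proof* Use the pairs $(2,2),(s_1,1),\dots,(s_{l-1},1)$. The sum in (2) telescopes to $1-1/s_l$, and $p\bar x\to\gamma$ as $l$ grows. Put $\theta=1-1/M$ and $y=\theta^2\bar x$, with integers $l,M$ so large that $py\ge\gamma-\varepsilon$. We take $N$ and $\chi$ sufficiently large in terms of $l,M,t$. By (3), $\theta\bar x\in R$.

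(1) Let $a\in\mathbb Z_+^V\setminus\{0\}$ and $\beta=\max_R ax\ge1$. If $\beta\ge M$, then $ay\le\theta\beta\le\beta-1$. So suppose $\beta<M$. Then all $a_i<M$, and the support of $a$ has rank less than $M$.

Let $B_j$ consist of $\nu$ items of $A_j$ with largest coefficients, and let $v_j$ be the least of these coefficients. The point equal to $n_j/\nu$ on each $B_j$ and zero elsewhere lies in $R$. Hence the integer $\sum_j n_jv_j$ is at most $\lfloor\beta\rfloor$. Using (4),
$$a\bar x\le\sum_jn_jv_j+\frac{M\nu^2}N+\frac{M^3}\chi\le\Big(1+\frac1M\Big)\lfloor\beta\rfloor .$$
Thus $ay\le\lfloor\beta\rfloor$.

(2) Let $W\neq\emptyset$ and $r=r(W)$. We show $\bar x(W)\le(1+1/M)r$. Since $\bar x(W)\le r+\nu$, we may assume $r<M\nu$. By (4), the items of $F$ and the sets $A_j$ with $|W\cap A_j|<k_j$ together contribute at most $1/M$. If other sets $A_j$ remain, let $j$ be their largest index. They contribute at most $n_1+\dots+n_j=j+1\le k_j\le r$.

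(3) As in Karlin et al. (2011), set $L(x_i)=y_i$ and let $L$ vanish on multilinear monomials of degree at least 2. Its value on (5) is 0 if $|I|\ge2$, and $y_i(\beta-a_i)\ge0$ if $I=\{i\}$. For $I=\emptyset$, it is $\beta(1-y(J))-\sum_{i\notin J}a_iy_i$. This is nonnegative because $y(J)\le1/M$, $y/\theta\in R$, and $R$ is down-closed. □

**Remark 1** Property (3) also holds when $F$ is a single vertex. Thus Theorem 1 is already tight for complete multipartite graphs.

### 3.2 Inequalities of bounded Chvátal–Gomory rank

We use a scaling argument of the kind found in Singh and Talwar (2010).

**Lemma 3** *Let $Q\supseteq P$ be a down-closed rational polytope, $M\ge2$ and $\theta=1-1/M$. Suppose $y\in Q$ satisfies every inequality $ax\le a_0$ valid for $P$ with $a\in\mathbb Z_+^V$ and integral $a_0<M$. Then $\theta^ty\in Q^{(t)}$ for all $t$.*

*Proof* Assume this for $t$. Let $a\in\mathbb Z_+^V$ and $\beta=\max_{Q^{(t)}}ax$. If $\beta\ge M$, then $\theta^{t+1}ay\le\theta\beta\le\beta-1$. Otherwise $ay\le\lfloor\beta\rfloor$ by hypothesis. □

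**Theorem 3** *For every $t$, the worst-case gap of $R^{(t)}$ is at least $7/3$. If $M\ge2$ is an integer and $t\ge2M^2(M+1)$, it is at most $\frac73+\frac4{3M}$.*

*Proof* *Lower bound.* Use the construction with the pairs $(2,2)$ and $(3M,M)$, so that $p\bar x=7/3$. Let $ax\le a_0$ be as in Lemma 3, with $a\ne0$. Its coefficients are less than $M$, and so is the rank of its support. In particular, the support has fewer than $M$ items in $A_2$. The restriction of $\bar x$ to $A_1$ lies in $P$. With (4), for large $N$ and $\chi$,
$$a\bar x\le a_0+\frac{M^3}N+\frac{M^3}\chi\le\Big(1+\frac1M\Big)a_0 .$$
Lemma 3 applies to $\theta\bar x\in R$ and gives gap at least $\frac73\theta^{t+1}$. Now let $M\to\infty$.

*Upper bound.* Let $p$ be normalized and $H=\{i:w_i>1/M\}$. Then $x(H)\le M-1$ on $R$. Set $a_i=\lfloor M^2p_i\rfloor$ on $H$ and $a_i=0$ elsewhere. We have $ax\le M^2$ on $P$, and $ax\le3M^2$ on $R$ by Theorem 1.

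Suppose $ax\le B$ holds on $R^{(h)}$ for an integer $B>M^2$. We claim that $ax\le B-1$ holds on $R^{(h+M+1)}$. The argument is an induction on faces, in the manner of Bockmayr et al. (1999). For $I\subseteq H$, let $\Phi_I$ be the face of $R^{(h)}$ where $ax=B$ and $x_i=1$ for all $i\in I$. We show that $\Phi_I^{(M-|I|)}=\emptyset$ whenever $|I|\le M$.

This holds for $|I|=M$. Let $|I|<M$, and assume it for larger sets. We may suppose $\Phi_I\neq\emptyset$, so $I$ is a solution and $a(I)<B$. By (1), each $i\in H\setminus I$ satisfies $x_i<1$ on $\Phi_I^{(M-|I|-1)}$. One more round forces all these variables to zero, which is incompatible with $ax=B$. This completes the induction.

Taking $I=\emptyset$ and using (1), we get $ax<B$ on $R^{(h+M)}$. One further round proves the claim.

Applying the claim $2M^2$ times gives $ax\le M^2$ on $R^{(t)}$. Write $x\in R^{(t)}$ as $x'+x''$, with $x'$ supported on $H$ and $x''$ on $V\setminus H$. Then $px'\le(ax+x(H))/M^2\le1+1/M$. Lemma 1, applied to $x$ and to $x''$, yields
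$$px\le1+fx'+fx'',\qquad px\le2+\frac1M+fx''.$$
Combine these with multipliers $2/3$ and $1/3$. Since $fx'\le\frac32wx'$ and $fx''\le(1+\frac1M)wx''$,
$$px\le\frac43+\frac1{3M}+\Big(1+\frac1M\Big)wx\le\frac73+\frac4{3M}.\qquad\square$$

### 3.3 Capacity-lifted inequalities

We start with an example. Items $1,2,3$ have weight $1/2$, and item 4 has weight 0 and conflicts with all three. The point $(\frac23,\frac23,\frac23,\frac13)$ lies in $R$ but violates the facet-defining inequality
$$x_4+\tfrac12(x_1+x_2+x_3)\le1 .$$
Any one of $x_1,x_2,x_3$ could be lifted into $x_4\le1$ with coefficient 1. Here all three are lifted at once, each coefficient being multiplied by the weight of its item. This works in general.

Let $\mathcal I$ be the family of independent sets of $G_d=(V,E_d)$. Let $\mathcal I_j$ consist of the $S\in\mathcal I$ that contain $j$ and satisfy $w_i+w_j\le1$ for all $i\in S\setminus\{j\}$. For $a\in\mathbb R_+^V$, put
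$$\alpha=\max_{S\in\mathcal I}a(S),\qquad\alpha_j=\max_{S\in\mathcal I_j}a(S).$$
The *capacity-lifted inequality* of $a$ is
$$\sum_{j\in V}\big(a_j+w_j(\alpha-\alpha_j)\big)x_j\le\alpha .\tag{6}$$

**Proposition 1** *Inequality (6) is valid for $P$.*

*Proof* Its slack equals
$$(1-wx)(\alpha-ax)+\sum_jw_jx_j(\alpha_j-ax).\tag{7}$$
Every term is nonnegative at the incidence vector of a solution. □

Multiplying constraints in this way is a standard device (Lovász and Schrijver 1991; Sherali et al. 1998). Our contribution is the strength of this particular product.

Let $\Lambda$ be the set of $x\ge0$ satisfying $wx\le1$ and all inequalities (6). The orthant is covered by finitely many rational cones on which $\alpha$ and all $\alpha_j$ are linear in $a$. Hence $\Lambda$ is a rational polytope, and it is down-closed.

**Theorem 4** *For every instance, the gap of $\Lambda$ is at most 2.*

*Proof* Let $p$ be normalized and $D=\{i:p_i(1-w_i)>w_i\}$. Choose
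$$a_i=p_i-\frac{w_i}{1-w_i}\ \text{ for }i\in D,\qquad a_i=0\ \text{ otherwise}.$$

We first show that every $T\in\mathcal I$ contained in $D$ is a solution. If not, take a minimal subset of $T$ of weight greater than 1 and remove a lightest item. This leaves a solution $U$ with $w(U)>1-w_i$ for all $i\in U$. Then
$$p(U)>\sum_{i\in U}\frac{w_i}{1-w_i}\ge\sum_{i\in U}\frac{w_i}{w(U)}=1,$$
a contradiction. In particular, $\alpha\le1$.

Adding $2-\alpha$ times the capacity constraint to (6) gives $\sum_j(a_j+w_j(2-\alpha_j))x_j\le2$. It therefore suffices to prove
$$p_j\le a_j+w_j(2-\alpha_j)\qquad\text{for all }j.\tag{8}$$
Let $S\in\mathcal I_j$ attain $\alpha_j$, and put $T=(S\cap D)\setminus\{j\}$. Then $T$ is a solution and $\alpha_j=a(T)+a_j$.

*Case 1: $j\in D$.* Here $T\cup\{j\}$ is a solution, so $\alpha_j\le1-\frac{w_j}{1-w_j}$. Hence $w_j(2-\alpha_j)\ge\frac{w_j}{1-w_j}=p_j-a_j$.

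*Case 2: $j\notin D$ and $T\cup\{j\}$ is a solution.* Then $\alpha_j\le1-p_j$, so $w_j(2-\alpha_j)\ge w_j(1+p_j)\ge p_j$.

*Case 3: $j\notin D$ and $w(T)>\rho$, where $\rho=1-w_j$.* We have
$$\alpha_j\le p(T)-w(T)<w_j.$$
Take a minimal subset of $T$ of weight greater than $\rho$. It has at least two items, because $S\in\mathcal I_j$. Remove a lightest one, of weight $\sigma$, and call the rest $U$. Then $U\cup\{j\}$ is a solution, and
$$p(U)\ge\frac{w(U)}{1-\sigma}\ge\frac{\max\{\sigma,\rho-\sigma\}}{1-\sigma}\ge\frac{\rho}{2-\rho}\ge\rho^2 .$$
The third inequality holds because its left side is minimized at $\sigma=\rho/2$. Therefore
$$p_j\le1-\rho^2=w_j(2-w_j)\le w_j(2-\alpha_j).$$
This proves (8). □

By Theorems 2–4, inequalities (6) have unbounded Chvátal–Gomory rank and unbounded Sherali–Adams rank over $R$.

## 4 Separation and further strengthening

### 4.1 Capacity-lifted inequalities separation

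**Theorem 5** *Let $G_d$ range over a hereditary class on which maximum-weight independent sets can be found in polynomial time, such as the perfect graphs. Then separation and linear optimization over $\Lambda$ take polynomial time.*

*Proof* Given a rational point $\bar x$, first check $\bar x\ge0$ and $w\bar x\le1$. Then minimize
$$(1-w\bar x)z+\sum_jw_j\bar x_jz_j-a\bar x$$
over $a\in[0,1]^V$ and $z,z_j\in[0,n]$, subject to
$$z\ge a(S)\quad(S\in\mathcal I),\qquad z_j\ge a(S)\quad(j\in V,\ S\in\mathcal I_j).$$
For fixed $a$, the minimum is the slack of (6) at $\bar x$. As (6) is homogeneous in $a$, the optimum is negative exactly when some inequality (6) is violated, and an optimal $a$ provides one.

The constraints of this program can be separated by $n+1$ maximum-weight independent set computations in induced subgraphs of $G_d$. Both assertions now follow from the equivalence of separation and optimization (Grötschel et al. 1988). □

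### 4.2 Tightness of the factor 2

Level $t$ of the hierarchy of Lasserre (2001) over a polytope $Q$ consists of the points $(L(x_i))_{i\in V}$, with $L$ a functional as in Sect. 3.1, such that

- $L(g^2)\ge0$ whenever $\deg g\le t+1$,
- $L((\beta-ax)g^2)\ge0$ whenever $\deg g\le t$ and $ax\le\beta$ is valid for $Q$.

**Theorem 6** *For every $\varepsilon>0$ there are $\kappa>0$ and arbitrarily large instances with bipartite $G$ such that, for $t=\lfloor\kappa n\rfloor$, both $(\Lambda\cap R)^{(t)}$ and level $t$ of the Lasserre hierarchy over $\Lambda\cap R$ have gap at least $2-\varepsilon$. In particular, the worst-case gap of $\Lambda$ is exactly 2.*

The graph below is modelled on the constraint-variable graphs of Bhaskara et al. (2012). The functional is that of Grigoriev (2001), Schoenebeck (2008) and Tulsiani (2009).

*Proof* Fix a small $\delta>0$, a prime $q\ge\max\{3,1/\delta\}$ with $q^2(1-\delta)^q\le\delta/2$, and an integer $C\ge2q^5/\delta^2$. Let $N$ be large and $m=CN$. For $e\in[m]$ and $\tau\in\mathbb F_q$, choose $v(e,\tau)\in[N]$ and $z(e,\tau)\in\mathbb F_q$ uniformly and independently.

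*The instance.* The items of $A=[N]\times\mathbb F_q$ have weight 0 and profit $1/(qN)$. The items of $B$ are the pairs $(e,h)$, where $e\in[m]$ and $h:\mathbb F_q\to\mathbb F_q$ is affine. They have weight and profit $1/m$. For each $\tau$, item $(e,h)$ conflicts with $(v(e,\tau),h(\tau)+z(e,\tau))$. Thus $G$ is bipartite, $E_c=\emptyset$, and $n=(q+Cq^2)N$.

*The integer optimum.* Fix $A'\subseteq A$ with $|A'|\ge\delta|A|$. Let $X_e$ count the items $(e,h)$ with no neighbour in $A'$. These variables are independent, lie in $[0,q^2]$, and have mean at most $\delta/2$. By Hoeffding's inequality,
$$\Pr\Big[\sum_eX_e>\delta m\Big]\le\exp\Big(-\frac{\delta^2m}{2q^4}\Big)\le\exp(-qN).$$
There are at most $2^{qN}$ sets $A'$. So, with probability tending to 1, every solution earns at most $\delta$ on one of the two sides. The optimum is then at most $1+\delta$.

*Expansion.* For a set of $k$ indices $e$, list the $qk$ entries $v(e,\tau)$. Call an entry a *repeat* if it equals an earlier one. For $k\le N/q$, the probability that some such set has at least $5k/4$ repeats is at most
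$$\binom mk2^{qk}\Big(\frac{qk}N\Big)^{5k/4}\le\big(C_1(k/N)^{1/4}\big)^k,$$
where $C_1$ depends only on $C$ and $q$. For a small constant $\eta>0$, the sum over $1\le k\le\eta N$ tends to 0. Fix an outcome in which none of these events occurs and the optimum is at most $1+\delta$.

Let $\mathcal C$ be the space of vectors $(c_\tau)_{\tau\in\mathbb F_q}$ with $\sum c_\tau=\sum\tau c_\tau=0$. Its nonzero vectors have at least three nonzero entries. For $c\in\mathcal C^m$, let $|c|$ be the number of nonzero blocks, and define $u(c)\in\mathbb F_q^N$ and $\varphi(c)\in\mathbb F_q$ by
$$u(c)\cdot\xi=\sum_{e,\tau}c_{e,\tau}\,\xi_{v(e,\tau)},\qquad\varphi(c)=\sum_{e,\tau}c_{e,\tau}\,z(e,\tau).$$
If $|c|=k\le\eta N$, at most $5k/2$ of the entries $v(e,\tau)$ in its nonzero blocks share their value with another of them. Hence
$$|\operatorname{supp}u(c)|\ge3k-5k/2=|c|/2.\tag{9}$$

*The functional.* Put $d=\lfloor\eta N/4\rfloor$. Call $u\in\mathbb F_q^N$ *derivable* if $|\operatorname{supp}u|\le d$ and $u=u(c)$ for some $c$ with $|c|\le2d$. By (9), this $c$ is unique. Also by (9), if $u,u'$ are derivable through $c,c'$ and $|\operatorname{supp}(u\pm u')|\le d$, then $u\pm u'$ is derivable through $c\pm c'$.

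Let $\omega$ be a primitive $q$th root of unity and $\psi_u(\xi)=\omega^{u\cdot\xi}$. Set $L(\psi_u)=\omega^{\varphi(c)}$ if $u$ is derivable through $c$, and $L(\psi_u)=0$ otherwise. Extend $L$ linearly to functions on $\mathbb F_q^N$. Then $L(1)=1$, and $L$ is real on real functions. The *order* of a function is the largest support size in its expansion in the $\psi_u$.

Among vectors of support size at most $d/2$, derivability of $u-u'$ is an equivalence relation. Within the class of $u_0$, we have $L(\psi_{u-u'})=L(\psi_{u-u_0})\overline{L(\psi_{u'-u_0})}$. Between classes this value is 0. So $L(g^2)\ge0$ for all real $g$ of order at most $d/2$.

Let $I_e(\xi)$ indicate that $\tau\mapsto\xi_{v(e,\tau)}-z(e,\tau)$ is affine. It is the average of $\omega^{-\varphi(c)}\psi_{u(c)}$ over the $c$ supported on block $e$. The closure property above gives $L(I_eg)=L(g)$ for $g$ of order at most $d-q$.

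Now substitute the following indicator functions, each of order at most $q$:
$$x_{(v,r)}=[\xi_v\ne r],\qquad x_{(e,h)}=[\xi_{v(e,\tau)}=h(\tau)+z(e,\tau)\text{ for all }\tau].$$
This defines $L$ on polynomials in $x$, and $1-wx=\frac1m\sum_e(1-I_e)$. If $2(t+2)q\le d$, we obtain

- (a) $L(g^2)\ge0$ for $\deg g\le t+2$,
- (b) $L((1-wx)g)=0$ for $\deg g\le2t+3$,
- (c) $L((\beta-ax)g^2)\ge0$ for $\deg g\le t+1$ and $ax\le\beta$ valid for $\mathrm{STAB}(G)$.

For (c), recall that the bounds and edge inequalities describe $\mathrm{STAB}(G)$ when $G$ is bipartite. Their slacks are 0–1 functions of $\xi$, hence equal to their own squares, and (a) applies.

Here $\mathrm{KP}$ is described by the bounds and $wx\le1$, so only (6) remains to be checked. Multiply (7) by $g^2$, where $\deg g\le t$, and apply $L$. The first term vanishes by (b). For the others,
$$g^2x_j(\alpha_j-ax)=(gx_j)^2\big(\alpha_j+\alpha(1-x_j)-ax\big).$$
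The last factor is nonnegative on $\mathrm{STAB}(G)$, so (c) applies. Thus $y=(L(x_i))_{i\in V}$ lies in level $t$ over $\Lambda\cap R$, and in particular in $\Lambda\cap R$. Since $\sum_r x_{(v,r)}=q-1$ and $wy=1$, we have $py=2-1/q\ge2-\delta$.

*Chvátal–Gomory rounds.* Let $ax\le a_0$ be as in Lemma 3, with $M=m$. Its support has fewer than $m$ items of $B$, so the whole support fits in the knapsack. The inequality is therefore valid for $\mathrm{STAB}(G)$ and holds at $y$. Lemma 3 gives $(1-\delta)y\in(\Lambda\cap R)^{(t)}$ for $t\le\delta m$.

Both restrictions on $t$ allow $t=\lfloor\kappa n\rfloor$ for some $\kappa>0$ depending only on $\delta$. Both gaps are at least $(1-\delta)(2-\delta)/(1+\delta)$, which tends to 2 as $\delta\to0$. □

## 5 Concluding remarks

Convexifying the capacity and the conflicts separately loses a factor of exactly $\gamma$ in the worst case. Hypercycle inequalities do not reduce this factor, and a bounded number of rounding steps cannot bring it below $7/3$. Lifting independent set inequalities in proportion to the weights brings it to 2.

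The lower bounds of Theorems 2 and 3 use imperfect graphs, and we do not know the worst-case gap of $R^{(t)}$ on perfect graphs for $t\ge1$. The limit for split cuts is also open. Finally, our results concern the worst case only, and the effect of inequalities (6) in a Branch-and-Cut algorithm remains to be tested.
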